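\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\F}{\mathbb{F}_3}
\newcommand{\B}{\mathcal{B}_N}
\newcommand{\ee}{\mathrm{e}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\erf}{erf}

\title{Spectral trajectories of Bernoulli matrices: cutoff from every initial matrix and reconstruction from five traces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the lazy random walk on real symmetric $N\times N$ matrices with zero diagonal and entries $\pm1$, in which one of the $d=N(N-1)/2$ independent entries changes sign at a time. We ask how long the eigenvalues remember the initial matrix, measuring the distance from equilibrium in total variation for the whole future trajectory of the spectrum. From every initial matrix this distance has a cutoff at $\frac18d\log d$ steps, half the mixing time of the matrix itself. We find the limiting profile for the slowest initial matrix and the sharp location of the cutoff for a typical one. The lower bounds rest on a reconstruction theorem. For the stationary walk, with probability tending to one, the traces of the first five powers over $O(d)$ steps determine the matrices in that window up to a single signed permutation of the basis. The traces of the first four powers do not, even over an infinite time. No efficient reconstruction algorithm is claimed.
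\end{abstract}

\section{Introduction}

When the entries of a symmetric matrix perform independent Ornstein--Uhlenbeck motions, its eigenvalues form a Markov process of their own, whose trajectories are independent of the initial eigenvectors \cite{Dyson}. Joyner and Smilansky \cite{JS} proposed a discrete counterpart of this model for Bernoulli matrices. At each step a randomly chosen entry changes sign, so the matrix performs a random walk on a hypercube of dimension $d\sim N^2/2$. They argued that, at a suitable resolution, the induced motion of the eigenvalues obeys Dyson's Fokker--Planck equation.

Two time-scales appear in their discussion. The matrix reaches equilibrium abruptly after $\frac14d\log d$ steps, by a theorem of Diaconis, Graham and Morrison \cite{DGM}. The simulated eigenvalues appear to settle after only $O(d)$ steps. Indeed, if the initial matrix is a typical one, its spectrum looks like an equilibrium spectrum from the outset. It is therefore natural to ask when the spectral trajectories really forget the initial matrix, and how much they reveal about the entries being changed.

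We answer these questions for real symmetric matrices with zero diagonal.
\begin{enumerate}
\item[(i)] \emph{Cutoff.} The law of the future spectral trajectory reaches equilibrium in total variation after $(\frac18+o(1))d\log d$ steps, whatever the initial matrix. We determine the slowest and the fastest behaviour precisely. Almost every initial matrix is among the fastest.
\item[(ii)] \emph{Reconstruction.} In equilibrium, the first five traces observed over $O(d)$ steps determine the walk with high probability, up to the symmetries of the ensemble. This includes the positive fraction of entries which never change during the observation. Four traces are insufficient, however long they are observed.
\end{enumerate}
Both statements apply to eigenvalues known only to polynomial accuracy. The second is the main step towards the first, since it reduces questions about the spectral trajectory to questions about the unlabelled matrix.

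Cutoff for Dyson's process was studied by Boursier, Chafa\"i and Labb\'e \cite{BCL}. For the Bernoulli walk started from a constant matrix, the law at a single time is a spiked model. Likelihood ratios in such models, and their relation to cycles and linear spectral statistics, are well understood \cite{ALR,BM,EKJ}, and our profile comes from the theorem of Aizenman, Lebowitz and Ruelle \cite{ALR}. A typical initial matrix leaves no spike. The relevant threshold is then the one found by Wu, Xu and Yu \cite{WXY} for detecting correlation between unlabelled graphs. Their test searches over relabellings of the full matrix, and so gives no lower bound for an observer who sees only eigenvalues.

Whether a single spectrum determines almost every graph is Haemers' conjecture \cite{Haemers}. Xiang \cite{Xiang} recently proved it for the generalised spectrum by arithmetic methods, and Maci\k{a}\.zek and Smilansky \cite{MS} study the recovery of real matrices from the spectra of minors. These results use complete spectra of matrices related in a known way. Here there are only three non-constant numbers per step, and the positions of the changes are hidden. Our problem also differs from scenery reconstruction \cite{Matzinger,GG}, where the observed function is the unknown. One step of our proof adapts the rank method of Kalachev and Panteleev \cite{KP} for products of random codes.

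In Section \ref{sec:walk} we define the walk and state the results. Section \ref{sec:incr} describes the increments of the traces and shows, by an entropy count, why four traces fail. Section \ref{sec:rigid} contains the central argument: a generic matrix cannot be imitated by an inequivalent generic matrix for two random steps, except with probability bounded away from one. This gives reconstruction in Section \ref{sec:recon} and the cutoff in Section \ref{sec:mix}. Three probabilistic estimates are deferred to the appendices.

\section{Random walks on Bernoulli matrices}\label{sec:walk}

Let $\B$ be the set of symmetric $N\times N$ matrices with zero diagonal and off-diagonal entries $\pm1$. These are the balanced matrices of undirected graphs in \cite{JS}. The $d=N(N-1)/2$ independent entries are indexed by the edges $e=pq$ of the complete graph. A \emph{move} is either an edge or the idle move $\circ$. We write $B^e$ for the result of changing the sign of the entry $e$, and $B^\circ=B$. The random walk is
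\[
B_t=B_{t-1}^{e_t},
\]
where the $e_t$ are independent and uniform among the $d+1$ moves. It is reversible with respect to the uniform distribution.

Two matrices are \emph{equivalent}, written $B'\cong B$, if $B'=gBg^T$ for a signed permutation matrix $g$. Conjugation by a diagonal $g$ is called \emph{switching}. The spectrum $\sigma(B)$ is the ordered list of eigenvalues of $B/\sqrt N$, and depends only on the equivalence class. The \emph{rounded spectrum} is obtained by rounding each eigenvalue to a multiple of $N^{-5}$. Since the squared eigenvalues sum to $N-1$, it determines $\Tr B^k$ for $k\le5$ to within $O(N^{-1/2})$. These traces are integers, so for large $N$ it determines them exactly.

Let $\mathcal V(t,B_0)$ be the total variation distance between the law of the sequence $(\sigma(B_s))_{s\ge t}$ for the walk started at $B_0$ and its law for the stationary walk. This is non-increasing in $t$. For a Markov chain the same definition gives the usual distance at time $t$, but we do not assume that the spectrum is Markov.

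\begin{theorem}\label{thm:mix}
Fix $x\in\mathbb R$ and let $N\to\infty$.
\begin{enumerate}
\item[(a)] If $t=\lfloor\frac d4(\log N+x)\rfloor$, then
\[
\max_{B_0}\mathcal V(t,B_0)\to\erf\Big(\frac v{\sqrt8}\Big),\qquad v^2=\sum_{k\ge3}\frac{e^{-kx}}{2k},
\]
where the limit is read as $1$ for $x\le0$. The same limit holds when all off-diagonal entries of $B_0$ equal $1$.
\item[(b)] Let $t=\lfloor\frac d4(\log N-\log(4\log N)+x)\rfloor$. If $x<0$, then $\min_{B_0}\mathcal V(t,B_0)\to1$. If $x>0$, then the average of $\mathcal V(t,B_0)$ over $B_0\in\B$ tends to $0$.
\end{enumerate}
Both statements remain true if $\sigma(B)$ is replaced by the rounded spectrum or by $(\Tr B^k)_{k\le5}$.
\end{theorem}

In particular, every sequence of initial matrices gives a cutoff at $\frac14d\log N\sim\frac18d\log d$.

\begin{theorem}\label{thm:recon}
Let the walk be stationary.
\begin{enumerate}
\item[(a)] There are an absolute constant $K$ and a rule which, given $\Tr B_t^k$ for $k\le5$ and $0\le t\le Kd$, returns with probability $1-O(N^{-1/5})$ a sequence $(gB_tg^T)_{0\le t\le Kd}$, for one signed permutation $g$.
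\item[(b)] Given these traces only for $0\le t\le d/(20\log N)$, any rule finds the class of $B_0$ with probability $o(1)$.
\item[(c)] Given $\Tr B_t^k$ for $k\le4$ and all $t\in\mathbb Z$, any rule finds the class of $B_0$ with probability $O(1/\log N)$.
\end{enumerate}
\end{theorem}

Throughout, $N$ is large, and $c,C$ denote positive constants that may change from line to line.

\section{Increments of the traces}\label{sec:incr}

\subsection{Signed cycles}

The sign of a cycle is the product of the entries on its edges. Let $C_k(B)$ be the sum of the signs of all $k$-cycles. Counting closed walks gives $\Tr B=0$, $\Tr B^2=2d$ and
\[
\Tr B^3=6C_3,\quad \Tr B^4=8C_4+N(N-1)(2N-3),\quad \Tr B^5=10C_5+30(N-2)C_3 .
\]
So the first five traces carry the same information as $\Phi=(C_3,C_4,C_5)$, and the first four the same as $(C_3,C_4)$.

Define the \emph{fingerprint} of a move by
\[
F_B(e)=\big(F^{(3)},F^{(4)},F^{(5)}\big)=\tfrac12\big(\Phi(B)-\Phi(B^e)\big).
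\]
Thus $F_B(\circ)=0$, and for an edge $F^{(k)}$ is the signed number of $k$-cycles through it. In particular,
\begin{equation}\label{eq:F}
F^{(3)}_B(pq)=B_{pq}(B^2)_{pq},\qquad F^{(4)}_B(pq)=B_{pq}(B^3)_{pq}-(2N-3).
\end{equation}
For disjoint edges $e=pq$ and $f=rs$ we have
\begin{equation}\label{eq:two}
F_{B^e}(f)=F_B(f)-2G_B(e,f),
\end{equation}
where $G_B(e,f)$ counts signed cycles through both edges. Let $a=B_{pq}B_{qr}B_{rs}B_{sp}$ and $b=B_{pq}B_{qs}B_{sr}B_{rp}$, and let $\Theta$ be the sum of the signs of the four triangles in $\{p,q,r,s\}$. Then $G^{(3)}=0$, $G^{(4)}=a+b$ and
\begin{equation}\label{eq:G5}
G^{(5)}=a\big(F^{(3)}(qr)+F^{(3)}(sp)\big)+b\big(F^{(3)}(qs)+F^{(3)}(rp)\big)-2\Theta .
\end{equation}
To see this, note that a $5$-cycle through $e$ and $f$ joins them by one edge, say $qr$, and by a path $s,u,p$. Summing over all $u$ gives $aF^{(3)}(sp)$, from which the terms $u=q,r$ must be removed. These are the signs of the two triangles containing $qr$. We shall also use
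\begin{equation}\label{eq:M}
|G^{(4)}_B(e,f)|-1=ab=B_{pr}B_{qr}B_{ps}B_{qs}.
\end{equation}

The coordinates of a fingerprint have typical sizes $N^{1/2}$, $N$ and $N^{3/2}$. The next lemma, proved in Appendix \ref{app:anti}, shows that they are spread over this whole range.

\begin{lemma}\label{lem:anti}
Let $B$ have independent entries with $\frac13\le\Prob(B_e=1)\le\frac23$. Fix $m$. Let $e_1,\dots,e_m$ be distinct edges, let $f_1,\dots,f_m$ be edges outside $\{e_1,\dots,e_m\}$, and let $y_i\in\mathbb Z^3$. Then
\[
\Prob\big(F_B(e_i)-F_B(f_i)=y_i\text{ for all }i\big)\le C_mN^{-3m}.
\]
If only the first two coordinates are prescribed, the bound is $C_mN^{-3m/2}$.
\end{lemma}

\subsection{Generic matrices}

Call two distinct edges \emph{close} in $B$ if their fingerprints differ by an element of
\[
\mathcal N=\{0\}\times[-8,8]\times[-20N^{3/5},20N^{3/5}].
\]
Let $\epsilon>0$ be a small absolute constant, chosen in Appendix \ref{app:gen}. A vector is \emph{sparse} if it has at most $\epsilon N$ non-zero coordinates. We call $B$ \emph{generic} if it has the following six properties. In the last two, $U$ is any set of at most $\epsilon N$ vertices, $V$ is its complement, and $B$ is reduced modulo $3$.
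\begin{enumerate}
\item[(P1)] $|\sum_r\prod_{p\in S}B_{pr}|\le N^{3/5}$ for every set $S$ of $2$, $4$ or $6$ vertices.
\item[(P2)] There are at most $N^{9/5}$ ordered pairs of close edges.
\item[(P3)] If $gBg^T$ differs from $B$ on at most four edges, then $g=\pm I$.
\item[(P4)] If $B'\in\B$, and $B'-B$ and $B'^2-B^2$ vanish outside a set of at most $\epsilon^2N^2$ positions, then $B'-B$ has rank at most $N/100$.
\item[(P5)] If $\mathcal S\subset\F^V$ is spanned by sparse vectors and has dimension $s\le3N/100$, then
\[
\dim\{y\in\F^U\oplus\mathcal S:(By)_V\in\mathcal S\}\le s/10.
\]
\item[(P6)] If $y\in\F^U$ has at least two non-zero coordinates, then $(By)_V$ has a zero coordinate.
\end{enumerate}
These properties are invariant under equivalence. A walk is generic if all its matrices are.

\begin{lemma}\label{lem:gen}
If $B$ has independent entries with $|\E B_e|\le N^{-1/3}$, then it is generic with probability $1-O(N^{-10})$.
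\end{lemma}

The proof is in Appendix \ref{app:gen}. We record two consequences of genericity. First, by (P1) and \eqref{eq:G5}, $|G^{(5)}|\le5N^{3/5}$. Hence the difference of any two values of $2G$, taken in generic matrices, lies in $\mathcal N$.

Second, let $n(y)$ and $n'(y)$ count the moves with fingerprint $y$ in generic matrices $B$ and $B'$. By (P2), $\sum_yn(n-1)\le2N^{9/5}$, and likewise for $n'$. Since $n(n'-1)_+\le n(n-1)+n'(n'-1)$, a uniformly random move $e$ satisfies
\begin{equation}\label{eq:branch}
\E\big(n'(F_B(e))-1\big)_+\le\beta:=10N^{-1/5}.
\end{equation}

\subsection{Entropic obstructions}

Each move carries about $2\log N$ units of entropy. The increments of five traces can carry $3\log N$, but those of four traces only $\frac32\log N$. This comparison underlies the negative parts of Theorem \ref{thm:recon}.

\begin{proof}[Proof of Theorem \ref{thm:recon}(b) and (c)]
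The function $\Phi$ takes at most $N^{12}$ values, and each class has probability at most $2^{N-d}N!$. A rule using times $0,\dots,T$ therefore succeeds with probability at most $N^{12(T+1)}2^{N-d}N!$. This proves (b).

For (c), put $Y_t=(C_3,C_4)(B_t)$ and $h_n=H(e_1\mid B_0,Y_0,\dots,Y_n)$, where $H$ is Shannon entropy. The integers $F^{(3)}_{B_0}(e_1)$ and $F^{(4)}_{B_0}(e_1)$ have second moments at most $N$ and $N^2$, so their joint entropy is at most $\frac32\log N+O(1)$. By the chain rule and stationarity,
\[
\sum_{n=1}^Th_n\ge H(e_1,\dots,e_T\mid B_0,Y_0,\dots,Y_T)\ge T\big(\log(d+1)-\tfrac32\log N-O(1)\big).
\]
The sequence $h_n$ decreases, and the past is independent of the future given $B_0$. Writing $Y=(Y_t)_{t\in\mathbb Z}$, we obtain
\[
H(e_1\mid B_0,Y)\ge\tfrac12\log N-O(1).
\]
On the other hand, $B_0$ and $Y$ confine $e_1$ to the list of moves with the observed $F^{(3)},F^{(4)}$. By Lemma \ref{lem:anti} its length $L$ satisfies $\E L=O(N^{1/2})$. If a guess of $e_1$ from $B_0,Y$ is correct with probability $p$, then conditioning on its correctness and using Jensen's inequality gives
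\[
H(e_1\mid B_0,Y)\le\log2+(1-p)\log\frac{\E L}{1-p}\le\frac{1-p}2\log N+O(1).
\]
Thus $p=O(1/\log N)$. Finally, $B_0$ and the class of $B_1$ determine $F_{B_0}(e_1)$. By \eqref{eq:branch} and Lemma \ref{lem:gen}, this identifies $e_1$ except with probability $O(N^{-1/5})$. So the class of $B_1$, and by stationarity that of $B_0$, can be guessed from $Y$ only with probability $O(1/\log N)$.
\end{proof}

\section{Rigidity}\label{sec:rigid}

We say that $B'$ \emph{imitates} the pair of moves $(e,f)$ of $B$ if there are moves $e',f'$ with
\[
F_{B'}(e')=F_B(e),\qquad F_{(B')^{e'}}(f')=F_{B^e}(f).
\]

\begin{proposition}\label{prop:rigid}
There is an absolute constant $\delta>0$ such that, for large $N$, the following holds. If $B$ and $B'$ are generic and $B'$ imitates at least a fraction $1-\delta$ of the ordered pairs of moves of $B$, then $B'\cong B$.
\end{proposition}

We first show that, after replacing $B'$ by an equivalent matrix, the first three powers of $B$ and $B'$ agree in most entries. We then remove the exceptions. In this section \emph{most} means all but a fraction $O(\delta)$, with an absolute implied constant, and $N$ is large in terms of $\delta$.

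\subsection{Matching the edges}

Call an edge \emph{isolated} if it is close to no other edge. By (P2), all but $N^{9/5}$ edges are isolated in $B$, and likewise in $B'$. Isolated edges have distinct fingerprints. Hence most edges $e$ are isolated in $B$ and satisfy $0\ne F_B(e)=F_{B'}(\phi e)$ for an edge $\phi e$ isolated in $B'$. Let $\mathcal D$ be the set of these edges. The map $\phi$ is injective on $\mathcal D$, and $\phi e$ is the only move of $B'$ with the fingerprint of $e$.

Fix $e\in\mathcal D$, and consider the edges $f\in\mathcal D$ disjoint from $e$ for which $(e,f)$ is imitated, necessarily by a pair $(\phi e,f')$. By \eqref{eq:two} and isolation, the values $F_{B^e}(f)$ are distinct, so the moves $f'$ are distinct. For all but $2N$ of them, $f'$ is therefore an edge disjoint from $\phi e$. In that case
\[
F_{B'}(f')-F_{B'}(\phi f)=2G_{B'}(\phi e,f')-2G_B(e,f)\in\mathcal N .
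\]
Since $\phi f$ is isolated, $f'=\phi f$. We conclude that most pairs of edges satisfy
\begin{equation}\label{eq:match}
e,f\in\mathcal D,\qquad e\cap f=\phi e\cap\phi f=\emptyset,\qquad G_B(e,f)=G_{B'}(\phi e,\phi f).
\end{equation}

\subsection{Matching the vertices and signs}

Call $e$ \emph{good} if \eqref{eq:match} holds for at least $99\%$ of the edges $f$. Most edges are good. We claim that $\phi$ maps every triangle $e_1,e_2,e_3$ of good edges to a triangle.

The product of \eqref{eq:M} over the three edges of a triangle is $1$. By \eqref{eq:match}, the corresponding product for $\phi e_1,\phi e_2,\phi e_3$ in $B'$ is then $1$ for at least $97\%$ of the edges $rs$. This product equals $w_rw_s$, where $w_r=\prod_{p\in S}B'_{pr}$ and $S$ is the set of vertices covered an odd number of times by the $\phi e_i$. If $S\ne\emptyset$, then (P1) gives $\sum_{r\ne s}w_rw_s\le N^{6/5}$, a contradiction. So $S=\emptyset$, which proves the claim.

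Choose a vertex $o$ such that most edges $op$ are good. Their images are distinct edges, and by the claim most pairs of them meet. In particular one image, $xy$, meets most of the others. Let $n_x\ge n_y$ count the other images through $x$ and through $y$, so that $n_x+n_y=(1-O(\delta))N$. Each of those through $y$ meets at most one of those through $x$. Hence $n_y(n_x-1)=O(\delta)N^2$, and $n_y=O(\delta)N$.

It follows that $\phi(op)=x\pi(p)$ for most $p$, with $\pi$ injective. By the claim, $\phi(pq)=\pi(p)\pi(q)$ for most edges $pq$. After relabelling $B'$ we may assume that $\phi e=e$ for most $e$.

Put $\gamma_{pq}=B_{pq}B'_{pq}$. By \eqref{eq:M} and \eqref{eq:match}, $\gamma_{pr}\gamma_{qr}\gamma_{ps}\gamma_{qs}=1$ for most quadruples. Fixing suitable $q,s$, we find signs $a_p,b_r$ with $\gamma_{pr}=a_pb_r$ for most pairs. Since $\gamma$ is symmetric, $a_pb_p=a_rb_r$ for most pairs, so $b_p=\omega a_p$ for most $p$ and one sign $\omega$. After switching $B'$ by $(a_p)$, we have $B'_e=\omega B_e$ for most edges.

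Suppose that $\omega=-1$. For most quadruples, $G^{(5)}$ and all the terms in \eqref{eq:G5} other than $\Theta$ agree in $B$ and $B'$, whereas $\Theta$ changes sign. Thus $\Theta=0$ for most quadruples. But by Ramsey's theorem any $18$ vertices contain four on which the entries of $B$ are all equal, and these have $\Theta=\pm4$. This is a contradiction for small $\delta$, so $\omega=1$.

By \eqref{eq:F}, we can now fix $\delta$ so small that
\begin{equation}\label{eq:powers}
(B'^j)_{pq}=(B^j)_{pq},\qquad j=1,2,3,
\end{equation}
outside a symmetric set of at most $\epsilon^2N^2$ positions.

\subsection{Removing the exceptions}

Let $U$ be the set of rows with more than $\epsilon N$ exceptions to \eqref{eq:powers}, and let $V$ be its complement. Then $|U|\le\epsilon N$. By (P4), $\Delta=B'-B$ has rank at most $N/100$, and so $B'^2-B^2=B'\Delta+\Delta B$ has rank at most $N/50$.

From here on we work over $\F$, which cannot increase ranks. Write
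\[
X=B_{VU},\quad X'=B'_{VU},\quad A=B_{VV},\quad D=\Delta_{VV},\quad E=(B'^2-B^2)_{VV}.
\]
Both $D$ and $E$ are symmetric and have sparse columns. Let $r$ and $m$ be their ranks, and let $\mathcal S$ be the span of all their columns. Its dimension satisfies $s\le r+m\le3N/100$, so (P5) applies. We have
\begin{equation}\label{eq:E}
E=\big[X'X'^T+(A+D)D\big]+\big[DA-XX^T\big].
\end{equation}

We first bound $m$, following the rank argument of \cite{KP}. Let $\mathcal C=\{(By)_V:y\in\F^U\oplus\mathcal S\}$, and define $\mathcal C'$ in the same way from $B'$. By (P5), each meets $\mathcal S$ in dimension at most $s/10$. The first bracket in \eqref{eq:E} has its columns in $\mathcal C'$, and the second has its rows in $\mathcal C$. Thus $E$ maps $\mathcal C^\perp$ into $\mathcal C'\cap\mathcal S$. The row space of $E$ lies in $\mathcal S$, so the restriction of $E$ to $\mathcal C^\perp$ has rank at least $m-\dim(\mathcal C\cap\mathcal S)$. Therefore
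\begin{equation}\label{eq:m}
m\le s/5 .
\end{equation}

Next we bound $r$. Write $D=L\Gamma L^T$, where the $r$ columns of $L$ are a basis of the column space of $D$ and $\Gamma$ is symmetric and invertible. Rearranging \eqref{eq:E} gives
\[
X'X'^T-E=W\Omega W^T,\qquad W=\begin{pmatrix}X&AL&L\end{pmatrix},\qquad
\Omega=\begin{pmatrix}I&0&0\\0&0&-\Gamma\\0&-\Gamma&-\Gamma L^TL\Gamma\end{pmatrix}.
\]
The matrix $\Omega$ is invertible, of order $|U|+2r$. The map $(a,b,c)\mapsto(a,Lb)$ embeds $\ker W$ in the space appearing in (P5), so $\dim\ker W\le s/10$. Hence $W\Omega W^T$ has rank at least $|U|+2r-s/5$, while $X'X'^T-E$ has rank at most $|U|+m$. With \eqref{eq:m} this gives $r\le s/5$. Then $s\le r+m\le2s/5$, so $s=0$.

We have shown that $D=0$ and $XX^T=X'X'^T$. By (P5) with $\mathcal S=0$, both $X$ and $X'$ have full column rank, and so they have the same column space. The columns of $X'$ have no zero coordinates. By (P6), each is therefore a column of $X$ up to sign. Conjugating $B'$ by a signed permutation of $U$ we arrange that $X'=X$, without changing any block $(B'^j)_{VV}$.

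Now $\Delta$ is supported on $U\times U$, and
\[
(B'^3-B^3)_{VV}=X\Delta_{UU}X^T .
\]
By \eqref{eq:powers} the columns of this matrix are sparse. By (P5) with $s=1$, the column space of $X$ contains no non-zero sparse vector. So the matrix vanishes, and $\Delta_{UU}=0$. Since $1\ne-1$ in $\F$, we have $B'=B$. This proves Proposition \ref{prop:rigid}. \qed

\section{Reconstruction of the walk}\label{sec:recon}

Put $K=\lceil4/\delta\rceil$ and $T=Kd$. Theorem \ref{thm:recon}(a) follows from the next proposition: the rule returns any generic walk consistent with the data.

\begin{proposition}\label{prop:unique}
With probability $1-O(N^{-1/5})$, the stationary walk is generic on $[0,T]$, and every generic walk $(B'_t)$ with $\Phi(B'_t)=\Phi(B_t)$ on $[0,T]$ has the form $(gB_tg^T)$.
\end{proposition}

\begin{proof}
The first assertion follows from Lemma \ref{lem:gen}. Call a walk $(B'_t)$ a \emph{shadow} on an interval if, at every time in it, $B_t$ and $B'_t$ are generic, inequivalent and have the same value of $\Phi$.

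Consider the continuations of a shadow by two steps. Let $n$ be the number of moves $e'$ matching the first true move. For each of them, let $n_{e'}$ be the number of moves matching the second, or zero if either intermediate matrix is not generic. The number of continuations is at most
\[
\mathbf 1\{\text{the true pair is imitated}\}+(n-1)_++\sum_{e'}(n_{e'}-1)_+ .
\]
By Proposition \ref{prop:rigid} and \eqref{eq:branch}, its conditional mean is at most $1-\delta+\beta+(1+\beta)\beta\le1-\delta/2$. For one step the mean is at most $1+\beta$. Hence, given the past up to time $a$, the expected number of shadows on $[a,a+\ell]$ with a specified initial matrix is at most
\[
u_\ell=2(1-\delta/2)^{\lfloor\ell/2\rfloor}.
\]

Suppose that the true walk is generic, and that a generic walk with the same data is inequivalent to it at some time. Let $[a,b]$ be a maximal interval of such times. There are four cases.

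\emph{The interval is $[0,T]$.} This has probability at most $2^du_T$, which is exponentially small.

\emph{$a>0$ and $b=T$.} Conjugating the second walk, we may assume that $B'_{a-1}=B_{a-1}$. Then $B'_a$ results from a move other than $e_a$ with the same fingerprint. By \eqref{eq:branch} the expected number of such moves is at most $\beta$. The total probability is at most $\beta\sum_\ell u_\ell=O(\beta)$.

\emph{$a=0$ and $b<T$.} This is the previous case with time reversed.

\emph{$a>0$ and $b<T$.} The shadow begins as in the second case, and must become equivalent to the true walk at time $b+1$. Given $B=B_b$ and $B'=B'_b$, at most two values of $e_{b+1}$ allow this. Indeed, if $B^e\cong(B')^{e'}$, we may assume that $B'=(B^e)^{e'}$, with $e\ne e'$. If also $B^f\cong(B')^{f'}$, then (P3) forces $B^f=(B')^{f'}$, and so $f\in\{e,e'\}$. The total probability is at most $T\beta\frac2{d+1}\sum_\ell u_\ell=O(\beta)$.

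Outside these events, $B'_t=g_tB_tg_t^T$ for all $t$. Conjugation by $g_t^Tg_{t+1}$ changes $B_t$ on at most two edges, so $g_{t+1}=\pm g_t$ by (P3).
\end{proof}

At this resolution the spectrum has a long memory, in contrast with Dyson's process.

\begin{corollary}
For some $c>0$ and all large $N$, the rounded spectrum of the stationary walk is not a Markov chain of any order $k\le cN/\log N$.
\end{corollary}

\begin{proof}
By Theorem \ref{thm:recon}(a), its values for $t\le0$ determine the class of $B_0$, and its values for $t\ge1$ determine the class of $B_1$, with probability $1-o(1)$. These classes have mutual information at least $d\log2-\log(2^NN!)-\log(d+1)$. By Fano's inequality, the past and the future have mutual information at least $(1-o(1))d\log2$. The rounded spectrum takes at most $N^{6N}$ values, so for a chain of order $k$ this information is at most $6kN\log N$.
\end{proof}

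\section{Approach to equilibrium}\label{sec:mix}

Put $\rho=e^{-2t/(d+1)}$, and let $\mu_t$ be the law with independent entries of means $\rho(B_0)_e$. All the times in Theorem \ref{thm:mix} satisfy
\begin{equation}\label{eq:range}
\tfrac16\log N\le t/(d+1)\le\log N,
\end{equation}
and in particular $\rho\le N^{-1/3}$. The following comparison is proved in Appendix \ref{app:pois}.

\begin{lemma}\label{lem:pois}
For $t\ge1$ the law of $B_t$ is at most $C\sqrt t\,\mu_t$. In the range \eqref{eq:range}, its total variation distance from $\mu_t$ tends to zero uniformly.
\end{lemma}

\subsection{Reduction to equivalence classes}

Let $\mathcal W(t,B_0)$ be the total variation distance of the class of $B_t$ from equilibrium. We claim that, uniformly in $B_0$ and in the range \eqref{eq:range},
\begin{equation}\label{eq:reduce}
\mathcal V(t,B_0)=\mathcal W(t,B_0)+o(1),
\end{equation}
for each of the three observables in Theorem \ref{thm:mix}.

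The class of $B_t$ determines the law of the future spectra, so $\mathcal V\le\mathcal W$. For the converse it suffices to observe $\Phi$. Choose a union of classes $\mathcal A$ with $\Prob(B_t\in\mathcal A)-2^{-d}|\mathcal A|=\mathcal W$. Consider the event that some generic walk starting in $\mathcal A$ has the observed values of $\Phi$ on $[t,t+T]$.

Started from $B_0$, the true walk is generic on this interval with probability $1-o(1)$, by Lemmas \ref{lem:gen} and \ref{lem:pois}. So the event has probability at least $\Prob(B_t\in\mathcal A)-o(1)$. In equilibrium it has probability at most $2^{-d}|\mathcal A|+o(1)$, by Proposition \ref{prop:unique}. This proves \eqref{eq:reduce}. By Lemma \ref{lem:pois}, we may now compute $\mathcal W$ as though $B_t$ had law $\mu_t$.

\subsection{The slowest initial matrix}

A uniformly random switching leaves the class unchanged. It turns $\mu_t$ into the law whose density with respect to the uniform distribution is
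\[
Z=2^{-N}\sum_{\varsigma\in\{\pm1\}^N}\prod_{p<q}\big(1+\rho\,\varsigma_p\varsigma_q(B_0)_{pq}B_{pq}\big).
\]
Hence $\mathcal W\le\E(1-Z)_+$, with $B$ uniform. The right-hand side does not depend on $B_0$. Equality holds for the all-ones initial matrix, for which $Z$ depends only on the class of $B$.

The variable $Z$ is a normalised Sherrington--Kirkpatrick partition function with independent uniform signs as couplings. Aizenman, Lebowitz and Ruelle \cite{ALR} proved that if $\rho=\tanh(\theta/\sqrt N)$, with $0<\theta<1$ fixed, then $\log Z$ converges in distribution to a normal variable with mean $-v^2/2$ and variance $v^2=\sum_{k\ge3}\theta^{2k}/(2k)$. Consequently $\E(1-Z)_+\to\erf(v/\sqrt8)$.

Further independent noise commutes with switching, so $\E(1-Z)_+$ is non-decreasing in $\rho$. The same limit therefore holds whenever $N\rho^2\to\theta^2<1$. Since $v\to\infty$ as $\theta\uparrow1$, the limit is $1$ when $\theta\ge1$. At the time in Theorem \ref{thm:mix}(a) we have $N\rho^2\to e^{-x}$, and that part follows.

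\subsection{A lower bound for every initial matrix}

At the time in Theorem \ref{thm:mix}(b), $N\rho^2\sim4e^{-x}\log N$. Let $x<0$, and choose $\kappa<1$ with $\kappa^2e^{-x}>1$. Consider the set of $B$ such that
\[
\sum_e(B_0)_e(gBg^T)_e\ge\kappa\rho d\quad\text{for some signed permutation }g.
\]
Under $\mu_t$ it has probability $1-o(1)$, by Chebyshev's inequality with $g=I$. By Hoeffding's inequality, its uniform probability is at most $2^NN!\exp(-\kappa^2\rho^2d/2)$, which tends to zero. Thus $\mathcal W\to1$ uniformly in $B_0$.

\subsection{Typical initial matrices}

Now let $x>0$. We use the truncated second moment method of \cite{WXY}. Their theorem for graphs assumes a parent edge density bounded away from $1$, which excludes our parameters, so we give the calculation.

Let $B_0$ and $B$ be independent and uniform. For a permutation $\pi$ and a vertex set $R$, put
\[
L_{\pi,R}=\prod_{e\subset R}\big(1+\rho(B_0)_eB_{\pi e}\big),
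\]
and write $L_\pi$ when $R$ contains all the vertices. The average of $\mathcal W$ is at most $\frac12\E|L-1|$, where $L$ is the mean of $L_\pi$ over $\pi$.

Choose $\kappa>1$ with $\kappa e^{-x}<1$. Let $\mathcal E_\pi$ be the event that $L_{\pi,R}\le\exp(\kappa\rho^2|R|^2/4)$ whenever $|R|\ge N/4$. Under the measure with density $L_\pi$, the logarithms of the factors are independent, of size $O(\rho)$ and of mean $\rho^2/2+O(\rho^4)$. By Hoeffding's inequality, $\mathcal E_\pi$ then fails with probability at most $2^Ne^{-c\rho^2N^2}=o(1)$. So the mean $\tilde L$ of $L_\pi\mathbf 1_{\mathcal E_\pi}$ over $\pi$ satisfies $\tilde L\le L$ and $\E\tilde L\to1$. It remains to show that $\E\tilde L^2\le1+o(1)$.

By symmetry, $\E\tilde L^2$ is at most the mean over $\pi$ of $\E[L_{\rm id}\mathbf 1_{\mathcal E_{\rm id}}L_\pi]$. Suppose that $\pi$ has $i$ fixed points, forming the set $R$, and $j$ two-cycles. Of the constraints in $\mathcal E_{\rm id}$ we keep only the one for $R$. The orbits of $\pi$ on edges give independent factors, and an unconstrained orbit of length $l$ contributes $1+\rho^{2l}$. The edges inside $R$ contribute at most $e^{a_i}$, where
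\[
a_i=\rho^2i^2/2\quad(i<N/4),\qquad a_i=\kappa\rho^2i^2/4\quad(i\ge N/4).
\]
There are $j$ further orbits of length one, and at most $(i+2j)^2+N$ of length two. Since $\rho^4N\to0$ and $\rho^6d\to0$, the whole expectation is at most
\begin{equation}\label{eq:second}
\exp\big(a_i+o(1)(1+i+j)\big).
\end{equation}

For $i\le N^{9/10}$ we have $a_i=o(i)$ uniformly. For larger $i$ we have $a_i\le\lambda i\log i$, with a constant $\lambda<1$. The pair $(i,j)$ has probability at most $1/(i!\,j!)$. By dominated convergence, the mean of \eqref{eq:second} tends to $1$. This completes the proof of Theorem \ref{thm:mix}. \qed

\section{Conclusions}

The spectral trajectory of the Bernoulli walk contains, with high probability, all the information in the unlabelled matrix. It therefore forgets its initial condition only when the equivalence class does, at half the mixing time of the hypercube. This does not conflict with the Fokker--Planck description in \cite{JS}, which concerns far coarser observables.

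Several questions remain. The observation time needed with five traces lies between $d/(20\log N)$ and $Kd$. The entropy count suggests a threshold at $d\log2/\log N$, which we have not proved. We do not know whether reconstruction is possible in polynomial time, and we have not treated the antisymmetric and Wishart ensembles of \cite{JS}. Finally, the upper bounds in Theorem \ref{thm:mix} apply to the spectrum at a single time, but our lower bounds use the trajectory. They would hold for the exact spectrum at a single time if almost every matrix in $\B$ were determined by its spectrum up to equivalence.

\appendix

\section{Anti-concentration of fingerprints}\label{app:anti}

We prove Lemma \ref{lem:anti} by treating the three coordinates in turn, using Fourier estimates of the type in \cite{Halasz} and decoupling as in \cite{CTV}. Constants may depend on $m$. Write $\ee(y)=e^{2\pi iy}$, and $\|y\|$ for the distance from $y$ to $\mathbb Z$.

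Let $S$ be the set of endpoints of the $e_i$ and $f_i$, and condition on the entries inside $S$. The \emph{type} of a vertex $u\notin S$ is $x_u=(B_{pu})_{p\in S}\in\{\pm1\}^S$. Define a quadratic map $Q:\mathbb Z^S\to\mathbb Z^m$ by
\[
Q_i(x)=B_{pq}x(p)x(q)-B_{rs}x(r)x(s),\qquad e_i=pq,\quad f_i=rs.
\]
For $\theta\in[0,1]^m$ and $e_i=pq$, the monomial $x(p)x(q)$ has coefficient $\pm\theta_i$ in $\theta\cdot Q$. Hence, for any fixed type $x'$,
\[
\pm2^{|S|}\theta_i=\sum_xx(p)x(q)\,\theta\cdot Q(x)=\sum_xx(p)x(q)\,\theta\cdot\big(Q(x)-Q(x')\big),
\]
the sums being over types. With $|\theta|_*=\max_i\|2^{|S|+4}\theta_i\|$, it follows that
\begin{equation}\label{eq:theta}
\max_{x,x'}\big\|\theta\cdot(Q(x)-Q(x'))\big\|\ge c|\theta|_*,\qquad \max_x\|k\theta\cdot Q(x)\|\ge c|\theta|_*\quad(k=4,16).
\end{equation}
By Fourier inversion, a random vector in $\mathbb Z^m$ whose characteristic function is bounded by $e^{-cL^2|\theta|_*^2}+e^{-cN}$ has point probabilities at most $CL^{-m}+e^{-cN}$. We obtain this bound successively with $L=N^{1/2}$, $N$ and $N^{3/2}$. Multiplying the resulting conditional probabilities proves the lemma.

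\subsection{Triangles}

Up to a constant, the vector of differences of $F^{(3)}$ is $\sum_{u\notin S}Q(x_u)$. The terms are independent, and each type has probability at least $3^{-|S|}$. The first inequality in \eqref{eq:theta} gives the bound with $L=N^{1/2}$. We now condition on all types. Except with probability $e^{-cN}$, each occurs at least $cN$ times.

\subsection{Four-cycles}

The differences of $F^{(4)}$ are affine in the entries $B_{uv}$ with $u,v\notin S$. The coefficient of $B_{uv}$ depends only on the two types, and equals $2Q(x)$ if both are $x$. There are at least $cN^2$ such entries for each $x$. So the characteristic function is at most $\exp(-cN^2\|4\theta\cdot Q(x)\|^2)$ for each $x$, giving the bound with $L=N$.

\subsection{Five-cycles}

For $w\notin S$ let $z_w=\sum_{u\notin S}B_{wu}x_u\in\mathbb Z^S$. Sort the paths $p,u,w,v,q$ by their middle vertex $w$. If $w\in S$, the sign of the path is already known. If $w\notin S$, the sum over $u\ne v$ is $(z_w(p)+a)(z_w(q)+a')+a''$, where $a,a',a''$ are known. The differences of $F^{(5)}$ therefore have the form
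\begin{equation}\label{eq:five}
\sum_{w\notin S}\big(Q(z_w)+\ell_w(z_w)\big),
\end{equation}
with known affine maps $\ell_w$.

Choose $\lfloor cN\rfloor$ disjoint pairs $w,w'$ of vertices of one type, leaving at least $cN$ unpaired vertices of every type. For each pair and each unpaired $u\notin S$, reveal only $B_{wu}+B_{w'u}$. Reveal all other entries. This determines the differences of $F^{(4)}$, and $z_u$ for every unpaired $u$.

Call $u$ \emph{free} for a pair if the revealed sum is zero. Then $B_{wu}=-B_{w'u}=2\zeta_u-1$, where the Bernoulli variables $\zeta_u$ are independent, also between pairs, with parameters in $[\frac15,\frac45]$. Except with probability $e^{-cN}$, every pair has at least $cN$ free vertices of each type. The pairs contribute independently to \eqref{eq:five}. Each contributes $8Q(\xi)$ plus an affine function of $\xi=\sum_{u\text{ free}}\zeta_ux_u$.

Fix a pair and a type $x$. Divide the free vertices of type $x$ into two nearly equal parts, let $Z_1,Z_2$ be the sums of $\zeta_u$ over them, and condition on the other $\zeta_u$. The scalar product of $\theta$ with the contribution of the pair is
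\[
\alpha Z_1Z_2+h_1(Z_1)+h_2(Z_2),\qquad \alpha=16\,\theta\cdot Q(x),
\]
for some functions $h_1,h_2$. Let $\psi$ be the expectation of $\ee(\cdot)$ of this expression, and let $\tilde Z_j$ be the difference of two independent copies of $Z_j$. We have $0\le\E\,\ee(y\tilde Z_j)\le e^{-cN\|y\|^2}$. Two applications of the Cauchy--Schwarz inequality give
\[
|\psi|^4\le\E\,\ee(\alpha\tilde Z_1\tilde Z_2)\le\E e^{-cNY},\qquad Y=\|\alpha\tilde Z_1\|^2 .
\]
Put $\nu=\min(1,N\|\alpha\|^2)$. Then
\[
\E Y\ge c\big(1-\E\,\ee(\alpha\tilde Z_1)\big)\ge c\nu,\qquad
\E Y^2\le\min\big(1,\|\alpha\|^4\E\tilde Z_1^4\big)\le C\nu^2 .
\]
By the Paley--Zygmund inequality, $Y\ge c\nu$ with probability at least $c$. Hence $|\psi|\le1-c\min(1,N^2\|\alpha\|^2)$. Choosing $x$ by \eqref{eq:theta} and multiplying over the pairs gives the bound with $L=N^{3/2}$. \qed

\section{Probability of the generic properties}\label{app:gen}

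We prove Lemma \ref{lem:gen}. We use the elementary fact, due to Odlyzko \cite{Odlyzko}, that an affine system of rank $k$ in the entries holds with probability at most $(2/3)^k$, over $\mathbb R$ or $\F$. Indeed, after conditioning on the other entries it determines $k$ of them. Below, $h$ denotes a quantity that tends to zero with $\epsilon$, and $\epsilon$ is chosen small enough for the last three estimates.

\emph{(P1).} The sum has independent bounded terms, and its mean is at most $N^{1/3}$ in absolute value. Apply Hoeffding's inequality and a union bound.

\emph{(P2).} Form the graph whose vertices are the edges $e$ and in which close edges are adjacent. Take $m=100$. The box $\mathcal N$ has $O(N^{3/5})$ integer points, so Lemma \ref{lem:anti} bounds the probability of a given star or matching with $m$ adjacencies by $CN^{-12m/5}$. The maximum degree is therefore below $m$, except with probability $O(N^{2-2m/5})$. The expected number of matchings of size $m$ is $O(N^{8m/5})$. By Markov's inequality, a matching of size at least $N^{17/10}$ exists with probability $O(N^{-m/10})$. Outside these events there are $O(N^{17/10})$ close pairs.

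\emph{(P3).} Let $g\ne\pm I$ have underlying permutation $\pi$. Replacing $g$ by $-g$, assume that at least half of the fixed points of $\pi$ have sign $+$. Let $k\ge1$ be the number of basis vectors not fixed by $g$. There are at most $(2N)^k$ such $g$. Each of these $k$ vertices lies on at least $N/2$ edges that are either moved by $\pi$, or fixed with a change of sign. Among these edges we can choose at least $kN/12$ for which the sets $\{e,\pi e\}$ are disjoint. The equalities $(gBg^T)_{\pi e}=B_{\pi e}$ for them are independent, and each has probability at most $2/3$. All but four hold with probability at most $Cd^4(2/3)^{kN/12}$. The sum over $g$ is exponentially small.

\emph{(P4).} There are at most $e^{hN^2}$ choices for the exceptional set and for $\Delta=B'-B$. Fix them, with $\Delta$ of rank greater than $N/100$ and eigenvalues $\lambda_i$. The map $M\mapsto M\Delta+\Delta M$ on real symmetric matrices has eigenvalues $\lambda_i+\lambda_j$ for $i\le j$. At least $N/200$ of the $\lambda_i$ have the same strict sign, so this map has rank at least $N^2/80000$. Restricting to zero diagonal and discarding the exceptional positions lowers the rank by at most $N+\epsilon^2N^2$. Thus $B\Delta+\Delta B+\Delta^2$ vanishes outside the exceptional set with probability at most $(2/3)^{N^2/10^5}$, which outweighs the number of choices.

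\emph{(P5).} Put $k=\lfloor s/10\rfloor+1$. A failure provides $U$, a sparse basis of $\mathcal S$, independent vectors $y_1,\dots,y_k\in\F^U\oplus\mathcal S$, and $z_1,\dots,z_k\in\mathcal S$ with $(By_i)_V=z_i$. The number of choices is at most
\[
e^{h(s+1)N}3^{k(\epsilon N+2s)}\le\big(e^{10h}3^{\epsilon+0.06}\big)^{kN}.
\]
Choose a set $R$ of $k$ coordinates on which the $y_i$ remain independent, and condition on all entries except $B_{qv}$ with $q\in V\setminus R$ and $v\in R$. The equations determine all of these entries, so they hold with probability at most $(2/3)^{kN/2}$. Since $3^{0.06}<(3/2)^{1/2}$, the sum over all choices and all $s$ is exponentially small.

\emph{(P6).} There are at most $e^{hN}$ choices of $U$ and $y$. A sum $\pm1\pm1$ takes every value in $\F$. So the coordinates of $(By)_V$, which are independent, each vanish with probability at least $1/9$. The failure probability is at most $e^{hN}(8/9)^{N/2}$. \qed

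\section{Comparison with independent entries}\label{app:pois}

We prove Lemma \ref{lem:pois}. Put $\eta=t/(d+1)$, and perform each move $e$ an independent Poisson number $n_e$ of times, with mean $\eta$. The resulting matrix $B$ has law $\mu_t$. Conditioned on $\tau=\sum_en_e$ being $t$, it has the law of $B_t$. The density of the latter with respect to $\mu_t$ is therefore
\[
\Prob(\tau=t\mid B)\big/\Prob(\tau=t),\qquad\text{where }\Prob(\tau=t)\sim(2\pi t)^{-1/2}.
\]
This proves the first assertion. For the second, it suffices to show that the density is at least $1-o(1)$ with $\mu_t$-probability $1-o(1)$.

If $B$ differs from $B_0$ on $k$ edges, the conditional generating function of $\tau'=\tau-n_\circ$ is
\[
\Big(\frac{\sinh\eta z}{\sinh\eta}\Big)^k\Big(\frac{\cosh\eta z}{\cosh\eta}\Big)^{d-k}.
\]
By the product formulas for $\sinh$ and $\cosh$, $(\tau'-k)/2$ is a convergent sum of independent Bernoulli variables. In the range \eqref{eq:range}, $\tau'$ has conditional variance $d\eta(1+O(\eta\rho))\sim t$. Its conditional mean is affine in $k$, with slope $O(\eta\rho)$ and average $t-\eta$. Since $k$ has variance at most $d$, this mean is $t+o(\sqrt t)$ in probability.

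For a sum of independent Bernoulli variables with variance $w^2$, every point probability differs from the normal density with the same mean and variance by $O(w^{-2})$; see \cite{Pitman}. The estimate passes to convergent infinite sums. Hence, with $\mu_t$-probability $1-o(1)$,
\[
\Prob(\tau'=n\mid B)=(2+o(1))(2\pi t)^{-1/2}
\]
for all $n\equiv k\pmod2$ with $|n-t|\le\log^2N$. The variable $n_\circ$ is independent of $B$ and $\tau'$. It is at most $\log^2N$ with probability $1-o(1)$, and has each parity with probability $\frac12+o(1)$. Thus $\Prob(\tau=t\mid B)\ge(1-o(1))(2\pi t)^{-1/2}$, as required. \qed

\end{document}
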